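\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{ass*}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Performance Limits of Compressive Sensing Channel Estimation in Dense Cloud RAN Without an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Downlink channel estimation with short training sequences in a dense cloud radio access network (CRAN) has been analyzed through an oracle estimator, which is told the identities of the strongest remote radio heads (RRHs). This paper removes the oracle. A user observes $N$ randomly placed RRHs through $m$ pilot symbols in each of $B$ fading blocks that share the same, unknown, large-scale gains. For an interference-limited network with Rayleigh fading and shadowing, the minimum mean squared error over all position-independent pilot designs and all estimators is determined asymptotically, including its constant, for every $B\geq1$. A polynomial-time receiver approaches it. The formula gives the exact cost of not knowing the strong RRHs. With one block, the known oracle bound is too optimistic by a factor of order $(\log(N/m))^{\alpha/2-1}$, where $\alpha$ is the path loss exponent. The loss is bounded if and only if $B$ is at least of order $\log(N/m)$. For $\alpha=4$, about $3.6\log(N/m)$ blocks are needed to reach the oracle bound, and more blocks improve on it.
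\end{abstract}

\section{Introduction}

Joint transmission in a cloud radio access network (CRAN) relies on estimates of the channels between each user equipment (UE) and a very large number $N$ of remote radio heads (RRHs). Orthogonal training would take $N$ symbols. Path loss concentrates the received energy on a few RRHs, so compressive sensing (CS) with $m\ll N$ symbols is a natural alternative. The UE then has two tasks: to find out which RRHs are strong, and to estimate their channels.

Stefanatos and Wunder \cite{SW} analyzed the second task. For Gaussian pilots and a least squares (LS) estimator that is given the indices of the strongest RRHs, they obtained a closed-form bound on the mean squared error (MSE), of order $m^{1-\alpha/2}$ after optimization. Results that include the first task are available for related models. Vectors with i.i.d.\ entries of infinite variance are compressible \cite{GCD}, and the minimax error of $\ell_1$ reconstruction from Gaussian measurements over $\ell_p$ and weak-$\ell_p$ balls is known with its constant \cite{DJMM}. For Gaussian matrices, the Bayes error is known for i.i.d.\ priors of finite variance \cite{RP}, and it has been computed by the replica method for several vectors with a common support \cite{ZBK}. The number of such vectors needed to find the support is known up to constants \cite{RMT}. Lower bounds for approximately sparse signals that cover arbitrary matrices, such as \cite{PW}, also leave the constant open. These works do not determine the best error achievable in a CRAN, or the number of fading blocks over which a UE must listen in order to do without the oracle.

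In this paper, both questions are settled for the interference-limited regime. The main result, Theorem~\ref{thm:main}, is an asymptotically exact formula for the minimum MSE over \emph{all} position-independent pilots and \emph{all} estimators, for any number $B$ of blocks. The single-subcarrier model of \cite{SW} is the case $B=1$. As $B$ grows, the formula moves from a limit governed by the identification of RRHs to the limit for known large-scale gains, and the transition takes place at $B\asymp\log(N/m)$.

The main difficulty is a converse that is sharp for arbitrary pilots. It rests on a property of power-law path loss: thinning the network is equivalent to rescaling it. This fixes the entropy that the received signal loses under thinning, and that loss has to pay both for identifying RRHs and for estimating their fading. The proof uses a version, for weakly dependent vectors, of the entropy monotonicity theorem of Artstein, Ball, Barthe and Naor \cite{ABBN,MB}; see \cite{MMR} for other entropy power inequalities under dependence. The matching scheme combines ideas from count sketches \cite{CCF}, stagewise thresholding \cite{StOMP} and large-system linear receivers \cite{TH}.

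\emph{Notation}: $[N]=\{1,\ldots,N\}$, $\ind(\cdot)$ is the indicator function, and logarithms are natural. $H$, $\hh$, $I$ and $\mathsf{KL}$ denote entropy, differential entropy, mutual information and relative entropy. A standard Gaussian vector has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The positive constants $c,C$ may change from line to line. $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

\section{System Model and Performance Metrics}

The UE is at the origin. The RRH positions $x_1,\ldots,x_N$ are i.i.d.\ uniform on $\sqrt{N/\lambda}\,\mathcal{A}_0$, where $\lambda$ is the RRH density and $\mathcal{A}_0\subset\mathbb{R}^2$ is a bounded set of unit area containing a neighborhood of the origin. Training takes place in $B\geq1$ fading blocks, for example well-separated subcarriers. The channel of RRH $i$ in block $b$ is
\begin{equation}
h_{ib}=\sqrt{V_i}\,c_{ib},\qquad V_i=\xi_i\|x_i\|^{-\alpha},
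\end{equation}
where $\alpha>2$, the $c_{ib}$ are i.i.d.\ $\mathcal{CN}(0,1)$, and the shadowing variables $\xi_i>0$ are i.i.d.\ with $\E(\xi+\xi^{-1})<\infty$. Positions, shadowing and fading are independent. Constant and lognormal $\xi$ are both covered.

With $\mathbf{h}_b=(h_{ib})_{i\in[N]}$, the UE receives
\begin{equation}
\mathbf{y}_b=\mathbf{P}_b\mathbf{h}_b+\mathbf{w}_b\in\C^m,\qquad b\in[B],
\end{equation}
where $\mathbf{w}_b$ is white Gaussian noise of variance $\sigma_w^2$. The columns $\mathbf{p}_{ib}$ of $\mathbf{P}_b$ satisfy $\E\|\mathbf{p}_{ib}\|^2\leq m$. The pilot matrices may be random and may differ between blocks. As in \cite{SW}, they do not depend on the positions or the channels. The UE knows the pilots and the statistical model, and nothing else.

An estimator may use all blocks jointly. Its total error per block is
\[
\MSE_{\text{tot}}\triangleq\frac1B\sum_{b=1}^B\E\|\mathbf{h}_b-\hat{\mathbf{h}}_b\|^2,
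\]
and $\MSE^\star$ is the infimum of $\MSE_{\text{tot}}$ over all pilots and estimators. Define
\[
a\triangleq\frac\alpha2,\qquad\delta\triangleq\frac2\alpha,\qquad\kappa\triangleq\pi\lambda\,\E(\xi^\delta),\qquad\kappa_B\triangleq\kappa\,\frac{\Gamma(B+\delta)}{B^\delta\,\Gamma(B)}.
\]
In this notation, the optimized noiseless oracle bound of \cite[Prop.~4]{SW} is asymptotic to
\begin{equation}
D_{\text{LS}}\triangleq\Big(\frac{\kappa_1}{1-\delta}\Big)^a m^{1-a}.\label{eq:LS}
\end{equation}

\section{Mean Squared Error Performance of the Optimal Estimator}

All limits are taken in the following regime.

\begin{ass*}
$m\to\infty$ and $L\triangleq\log(N/m)\to\infty$, with $L=o(m)$. The exponent $\alpha$, the set $\mathcal{A}_0$ and the law of $\xi$ are fixed, while $B$, $\lambda$ and $\sigma_w^2$ may vary arbitrarily.
\end{ass*}

Let $\rho>0$ be the solution of
\begin{equation}
\rho-\log(1+\rho)=L/B.\label{eq:rho}
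\end{equation}
It will turn out to be the signal-to-interference ratio above which an RRH can be identified. Set
\begin{equation}
K(\rho)\triangleq\delta\int_0^\rho u^{-\delta}du+\delta\int_\rho^\infty\frac{u^{-\delta}}{1+u}du,\qquad
\tau\triangleq\Big(\frac{\kappa_BK(\rho)}{m}\Big)^a,\qquad D\triangleq m\tau.\label{eq:D}
\end{equation}
The function $K$ is strictly increasing, with $K(0)=\pi\delta/\sin(\pi\delta)$ and $K(\rho)\sim\rho^{1-\delta}/(a-1)$ as $\rho\to\infty$.

In all proofs, powers are multiplied by $(N/\kappa)^a$, which amounts to taking $\kappa=N$. The law of $V_i$ is then fixed, and
\begin{equation}
v^{-\delta}-C/v\leq\PP(V_i>v)\leq v^{-\delta},\qquad\E(V_i^{-1})<\infty.\label{eq:tail}
\end{equation}
Indeed, $\PP(V_i>v)$ is the mean area of the intersection of $\mathcal{A}_0$ with a centered disk of area $\xi^\delta v^{-\delta}/\E(\xi^\delta)$. This disk lies in $\mathcal{A}_0$ unless $\xi>cv$, and $\E(\xi^\delta\ind(\xi>cv))\leq Cv^{\delta-1}$.

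The first result is a benchmark for a UE that knows all large-scale gains.

\begin{lem}\label{lem:oracle}
For any pilots, any estimator that is given $V_1,\ldots,V_N$ has
\[
\MSE_{\text{\emph{tot}}}\geq(1-o(1))D_\infty,\qquad D_\infty\triangleq(\kappa K(0))^am^{1-a}.
\]
\end{lem}
\begin{IEEEproof}
It suffices to treat one noiseless block with a fixed pilot matrix of rank $m$. The variable $s_i=\mathbf{p}_i^H(\sum_{j\neq i}V_j\mathbf{p}_j\mathbf{p}_j^H)^{-1}\mathbf{p}_i\in[0,\infty]$ is independent of $V_i$. The posterior variance of $h_i$ is $V_i/(1+V_is_i)$, and the matrix inversion lemma gives
\begin{equation}
\sum_i\frac{V_is_i}{1+V_is_i}=m.\label{eq:lev}
\end{equation}
With $A(s)=\E(V/(1+Vs))$ and $\tau_\infty=D_\infty/m$, it follows that
\[
\MSE_{\text{tot}}+(a-1)D_\infty\geq\sum_i\E\big(A(s_i)(1+(a-1)\tau_\infty s_i)\big).
\]
By (\ref{eq:tail}), $A(s)\sim K(0)s^{\delta-1}$ as $s\to0$. By (\ref{eq:lev}), only $O(m)=o(N)$ of the $s_i$ exceed any fixed positive number on average. The minimum of $s^{\delta-1}(1+(a-1)\tau_\infty s)$ is $a\tau_\infty^{1-\delta}$. The sum is therefore at least $(1-o(1))aNK(0)\tau_\infty^{1-\delta}=(1-o(1))aD_\infty$.
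\end{IEEEproof}

\emph{Remark}: The constant $K(0)$ is familiar from linear MMSE reception in a random field of interferers \cite{GBS}.

When the gains are unknown, the lower bound rises from $D_\infty$ to $D$.

\begin{prop}\label{prop:conv}
For any $B$, any $\sigma_w^2\geq0$, any pilots (even without a power constraint) and any estimator, $\MSE_{\text{\emph{tot}}}\geq(1-o(1))D$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:conv}, which uses the lemmas of Appendix~\ref{app:ent}.
\end{IEEEproof}

This bound is approached by pilots made of a short sparse preamble followed by complex Gaussian symbols. The preamble finds the very strongest RRHs. The receiver then alternates between linear MMSE estimation of the RRHs found so far and an energy test across the blocks for new ones.

\begin{prop}\label{prop:ach}
Let $\sigma_w^2=o(D)$. For every $\epsilon>0$, there are pilots and a polynomial-time estimator with $\MSE_{\text{\emph{tot}}}\leq(1+\epsilon+o(1))D$.
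\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

Together, the two propositions give the main result.

\begin{thm}\label{thm:main}
Consider a CRAN with $N$ RRHs of density $\lambda$, trained with $m$ symbols in each of $B\geq1$ blocks, and let $\sigma_w^2=o(D)$. The minimum error over all pilots and all estimators, with no knowledge of the RRH gains, satisfies
\begin{equation}
\MSE^\star\sim\Big(\pi\lambda\,\E(\xi^{2/\alpha})\,\frac{\Gamma(B+2/\alpha)}{B^{2/\alpha}\Gamma(B)}\,K(\rho)\Big)^{\alpha/2}m^{1-\alpha/2},\label{eq:main}
\end{equation}
where $\rho$ and $K$ are given by (\ref{eq:rho}) and (\ref{eq:D}).
\end{thm}

The theorem has the following consequences.
\begin{itemize}
\item For $B=o(L)$,
\[
\MSE^\star\sim\Big(\frac{2\kappa_B}{\alpha-2}\Big)^{\alpha/2}\Big(\frac{\log(N/m)}{mB}\Big)^{\alpha/2-1}.
\]
In particular, $\MSE^\star/D_{\text{LS}}\sim(2/\alpha)^{\alpha/2}L^{\alpha/2-1}\to\infty$ for $B=1$. No single-block scheme attains even the order of (\ref{eq:LS}), and the true limit depends on the size of the network.
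\item $\MSE^\star=O(D_{\text{LS}})$ if and only if $L=O(B)$.
\item $\MSE^\star\sim D_\infty$ if and only if $B/L\to\infty$. Hence Lemma~\ref{lem:oracle} is sharp, and this is exactly the condition under which knowledge of the gains has no first-order value.
\item $D_\infty/D_{\text{LS}}=\Gamma(2-\delta)^a<1$. For every $\alpha>2$, a sufficiently large constant multiple of $L$ blocks gives a smaller error \emph{without} an oracle than the oracle bound (\ref{eq:LS}).
\item For $B=O(L)$, the receiver retains, up to an arbitrarily small relative error, $m\rho^{-\delta}/K(\rho)$ RRHs. For $B=1$ this is about $(\alpha-2)m/(2L)$, compared with $(\alpha-2)m/\alpha$ for the oracle estimator of \cite{SW}.
\end{itemize}

\section{Numerical Results}

The numbers below are evaluations of the asymptotic formula. They are not simulations, and no rate of convergence is claimed.

\emph{1) Error as a function of the number of blocks}: For $\alpha=4$, the integrals are elementary: $K(\rho)=\sqrt\rho+\pi/2-\arctan\sqrt\rho$ and $D_{\text{LS}}=\pi\kappa^2/m$. When $B/L$ tends to a positive limit, $\kappa_B\sim\kappa$ and $\MSE^\star/D_{\text{LS}}\sim K(\rho)^2/\pi$, which gives the following values.
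\begin{center}
\begin{tabular}{c|ccccc}
$B/L$&0.15&0.62&3.26&21.9&$\infty$\\
$\rho$&9&3&1&1/3&0\\\hline
$\MSE^\star/D_{\text{LS}}$&3.51&1.62&1.01&0.84&$\pi/4$
\end{tabular}
\end{center}

\emph{2) Number of blocks that replaces the oracle}: The ratio equals one at $\rho\approx0.95$, that is, at $B\approx3.6L$. The error is within $10\%$ of $D_\infty$ from $B\approx13.5L$ on.

\section{Conclusion}

The minimum MSE of downlink channel estimation in a dense, interference-limited CRAN has been found asymptotically, over all position-independent pilots and all estimators. Apart from a fading moment, the cost of not knowing the strong RRHs depends on the system dimensions only through $B/\log(N/m)$. The analysis assumes Rayleigh small-scale fading. The exact limit remains open for noise comparable to $D$, where Prop.~\ref{prop:conv} still gives a lower bound, and for pilots assigned according to RRH positions.

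\appendices

\section{Entropy Inequalities}\label{app:ent}

Here $G,G',G_j$ are standard Gaussians, independent of everything else. Every vector whose differential entropy is used has a nondegenerate Gaussian component and a finite logarithmic moment. Three standard facts are needed.
\begin{itemize}
\item De Bruijn's identity: the derivative of $\hh(X+\sqrt s\mathbf{A}G)$ in $s$ is the Fisher information $s^{-1}\E\|\E(G\,|\,X+\sqrt s\mathbf{A}G)\|^2$. It does not increase when $s$ grows or when an independent vector is added to $X$.
\item The I-MMSE relation \cite{GSV}: the derivative of $I(X;\sqrt sX+G)$ is the MMSE of $X$, which is nonincreasing in $s$.
\item Talagrand's inequality \cite{Tal}: any $g\in\C^r$ can be coupled with a standard Gaussian $\hat g$ so that $\E\|g-\hat g\|^2\leq\mathsf{KL}(g\|\hat g)$.
\end{itemize}

\begin{lem}\label{lem:scalar}
If $\PP(|Z|^2>v)\leq Cv^{-r}$ with $0<r<1$, then $I(Z;\sqrt sZ+G)=O(s^r\log(e/s))$ for $s\leq1$.
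\end{lem}
\begin{IEEEproof}
Bound the output entropy by its cross entropy with the density $\pi^{-1}[(1-p)e^{-|y|^2}+p(1+|y|^2)^{-2}]$, where $p=s^r/2$. Keep only the first term when $s|Z|^2\leq1$, and only the second otherwise. The information is then at most
\[
2p+\E\big(s|Z|^2\ind(s|Z|^2\leq1)\big)+\E\big([\log(1/p)+2\log(2+s|Z|^2)]\ind(s|Z|^2>1)\big),
\]
and the tail bound gives the claim.
\end{IEEEproof}

The next lemma follows the Wasserstein continuity argument of \cite{PoW}.

\begin{lem}\label{lem:transfer}
Let $g\in\C^r$, and let $\hat g$ be standard Gaussian and independent of $U$. If $\mathsf{KL}((U,g)\|(U,\hat g))\leq\Delta$, then for any matrix $\mathbf{A}$,
\[
|\hh(U+\mathbf{A}g)-\hh(U+\mathbf{A}\hat g)|\leq C(\Delta+\sqrt{r\Delta}).
\]
\end{lem}
\begin{IEEEproof}
Let $Y=U+\mathbf{A}g$ and $\hat Y=U+\mathbf{A}\hat g$. Let $f$ be the density of $\hat Y$, and $\mu(y)=\E(\hat g\,|\,\hat Y=y)$. A Gaussian shift and Jensen's inequality give
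\[
\frac{f(y+\mathbf{A}z)}{f(y)}=\E\big(e^{-2\Re z^H\hat g-\|z\|^2}\,\big|\,\hat Y=y\big)\geq e^{-2\|z\|\|\mu(y)\|-\|z\|^2}.
\]
Couple $g$ and $\hat g$, conditionally on $U$, so that $z=g-\hat g$ has $\E\|z\|^2\leq\Delta$. Applying the display in both directions,
\[
|\log f(Y)-\log f(\hat Y)|\leq2\|z\|(\|\mu(Y)\|+\|\mu(\hat Y)\|)+\|z\|^2.
\]
Here $\E\|\mu(\hat Y)\|^2\leq r$. Also $\E e^{\|\mu(\hat Y)\|^2/2}\leq2^r$, so the variational formula for relative entropy gives $\E\|\mu(Y)\|^2\leq2(r+\Delta)$. Finally, $0\leq-\E\log f(Y)-\hh(Y)\leq\Delta$.
\end{IEEEproof}

For independent summands, the following is a form of the theorem of \cite{ABBN}. In the proof, an information inequality takes the place of the variance drop lemma of \cite{ABBN,MB}.

\begin{lem}\label{lem:abbn}
Let $X_1,\ldots,X_n\in\C^d$, $n\geq2$, be exchangeable, with $I(X_n;X_1,\ldots,X_{n-1})\leq\Delta$. Put $X=\sum_jX_j$ and $\theta=1-1/n$. For $0<s_0<s_1$,
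\[
\hh(X+\sqrt{s_0}G)-\hh(X-X_n+\sqrt{\theta s_0}G)\geq d\log\frac1\theta-I(X;X+\sqrt{s_1}G)-\Delta-6\sqrt{d\Delta}\log\frac{3s_1}{s_0}.
\]
\end{lem}
\begin{IEEEproof}
Take $\Delta>0$, and let $\Phi(s)$ be the left side with $s$ in place of $s_0$. Conditioning on $X_n$ shows that $\hh(X-X_n+\sqrt{s_1}G)\leq\hh(X+\sqrt{s_1}G)+\Delta$. Hence $\Phi(s_1/\theta)$ is at least the first three terms on the right, and it remains to bound $\Phi'$.

Fix $s$. Let $\nu_j=\sqrt{s/n}\,G_j$, $\nu=\sum_j\nu_j$, $Y_j=X_j+\nu_j$ and $Y=\sum_jY_j$. Define the scores
\[
\varphi=\frac{\E(\nu|Y)}{s},\qquad\varphi_j=\frac{\E(\nu-\nu_j|Y-Y_j)}{\theta s},\qquad\tilde\varphi_j=\frac{\E(\nu-\nu_j|Y-Y_j,X_j,\nu_j)}{\theta s}.
\]
Put $J=\E\|\varphi\|^2\leq d/s$, $J'=\E\|\varphi_j\|^2$ and $\Upsilon=\E\|\tilde\varphi_j-\varphi_j\|^2$. By de Bruijn's identity, $\Phi'=J-\theta J'$ and $\frac{d}{ds}I(X_j;Y-Y_j)=-\theta\Upsilon$. Thus $\int\Upsilon\,ds\leq2\Delta$. Since $\E(\tilde\varphi_j|Y)=\varphi$,
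\begin{equation}
\E\|\varphi-\theta\varphi_j\|^2\leq(1-2\theta)J+\theta^2J'+2\theta\sqrt{J\Upsilon}.\label{eq:score}
\end{equation}

For $\gamma>0$, let $Q=\sqrt{\gamma s}\,\varphi+G'$ and $I_0=I(Y_1,\ldots,Y_n;Q)=I(\varphi;Q)$. By the chain rule,
\[
I_0\leq\sum_j\big[I(Y_j;Q\,|\,(Y_l)_{l\neq j})+I(Y_j;(Y_l)_{l\neq j})\big]\leq n\gamma s\,\E\|\varphi-\theta\varphi_n\|^2+n\Delta.
\]
In the other direction, the I-MMSE relation gives $I_0\geq\gamma s(J-\E\|\E(\varphi|Q)\|^2)$. Now $\E(\varphi|Q)=\E(\nu|Q)/s$. As $\nu$ is Gaussian, $\E\|\E(\nu|Q)\|^2\leq sI(\nu;Q)\leq sI_0$. Therefore $I_0\geq\gamma sJ/(1+\gamma)\geq\gamma s(1-\gamma)J$.

Combining the two bounds on $I_0$ with (\ref{eq:score}), and taking $\gamma=\sqrt{\Delta/d}$, gives
\[
J-\theta J'\leq\frac{\gamma J}{n-1}+\frac{\Delta}{\theta\gamma s}+2\sqrt{J\Upsilon}\leq\frac{3\sqrt{d\Delta}}{s}+2\sqrt{d\Upsilon/s}.
\]
Integrate from $s_0$ to $s_1/\theta$ and use the Cauchy--Schwarz inequality.
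\end{IEEEproof}

The last lemma compares attenuating a set of Gaussian signals with deleting some of them at random. Let $\psi(\ell)\triangleq-\log(1-\ell)-\ell$, which is nonnegative and increasing on $[0,1)$.

\begin{lem}\label{lem:thin}
Let $T$ be a finite set and $F(w)=\hh(U+\sum_{i\in T,b\in[B]}\sqrt{w_i}\,\hat g_{ib}\mathbf{z}_{ib})$ for $w\in[0,1]^T$, where the vectors $\mathbf{z}_{ib}$ are fixed and $\hat g$ is standard Gaussian and independent of $U$. Let $\chi$ have i.i.d.\ Bernoulli$(\theta)$ entries, $0<\theta<1$, and let $\boldsymbol\eta\in[0,\eta]^T$ with $\eta\leq1/2$. There are $\ell_{ib}\in[0,1)$ such that
\begin{align}
F(\theta\one)-\E F(\chi)&\geq(1-\theta)\sum_{i,b}\psi(\ell_{ib})-2\eta|T|B,\label{eq:thin1}\\
F(\one)-F(\one-\boldsymbol\eta)&\leq\frac{1}{\theta(1-\eta)}\sum_{i,b}\eta_i\ell_{ib}.\label{eq:thin2}
\end{align}
\end{lem}
\begin{IEEEproof}
By de Bruijn's identity, $\partial_iF=\sum_bJ_{ib}(w)$, where $J_{ib}$ is nonincreasing in each coordinate and $1-w_iJ_{ib}(w)$ is the MMSE of $\hat g_{ib}$. Put $\bar w=1-\eta$ and $\ell_{ib}=\theta\bar wJ_{ib}(\one-\boldsymbol\eta)\leq\theta$. Monotonicity gives (\ref{eq:thin2}).

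Fix all coordinates but the $i$-th at values at most $\bar w$, and let $f(u)=F|_{w_i=u}-F|_{w_i=0}$. This is the information about $(\hat g_{ib})_b$, so $f(u)\geq-\sum_b\log(1-uJ_{ib})$ by the maximum entropy bound. Hence
\[
f(u)-uf'(u)\geq\sum_b\psi(uJ_{ib})\geq\sum_b\psi(\ell_{ib}),\qquad\theta\bar w\leq u\leq\bar w.
\]
Integrating the derivative of $f(u)/u$ gives $f(\theta\bar w)-\theta f(\bar w)\geq(1-\theta)\sum_b\psi(\ell_{ib})$. Changing one coordinate at a time,
\[
F(\theta\bar w\one)-\E F(\bar w\chi)\geq(1-\theta)\sum_{i,b}\psi(\ell_{ib}).
\]
Finally, $F$ is increasing, and $w_iJ_{ib}\leq1$ implies $F(\chi)-F(\bar w\chi)\leq|T|B\log(1/\bar w)\leq2\eta|T|B$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

By passing to subsequences, assume that $B/L$ converges in $[0,\infty]$. If the limit is infinite, then $D\sim D_\infty$ and Lemma~\ref{lem:oracle} applies. So let $B=O(L)$, and put $d=mB$, $k=d/L$ and $t=(N/k)^a$. Then
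\begin{equation}
\rho\asymp L/B,\quad\rho\tau\asymp t\to\infty,\quad D\asymp kt,\quad B=o(k),\quad k=O(m),\quad\log(N/k)\sim L.\label{eq:scales}
\end{equation}
The energies $E_i=B^{-1}\sum_b|h_{ib}|^2$ satisfy, by (\ref{eq:tail}),
\begin{equation}
\kappa_Bv^{-\delta}-CN/v\leq N\PP(E_i>v)\leq\kappa_Bv^{-\delta}.\label{eq:tailE}
\end{equation}

It may be assumed that there is no noise, that each $\mathbf{P}_b$ is deterministic of rank $m$, that the estimate is a function of $Y=(\mathbf{P}_b\mathbf{h}_b)_b\in\C^d$, and that $\MSE_{\text{tot}}\leq2D$. Fix a large $\Lambda$ and a large integer $n$. Set $\theta=1-1/n$, $\eta=n^{-2}$ and $\sigma=n^{-3a}$. Constants in $O(\cdot)$ may depend on $\Lambda$ but not on $n$, and $o(\cdot)$ refers to fixed $\Lambda,n$.

\emph{1) Poisson representation}: For each $i$, take an independent Poisson process of points $v>0$ with intensity $\delta v^{-1-\delta}dv$. Give each point an independent $\mathcal{CN}(0,v\mathbf{I}_B)$ mark and an independent uniform color in $[n]$. Let $S_i$ be the sum of the points and $(X_{ib})_b$ the sum of the marks. The variable $S_i$ is positive stable, with $\PP(S_i>v)=v^{-\delta}+O(v^{-2\delta})$ \cite[Sec.~XVII.6]{Feller}. Realize $V_i$ as a nondecreasing function of $S_i$, and put $h_{ib}=\sqrt{V_i/S_i}X_{ib}$. This gives the correct channel law. Comparison of the two tails shows that
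\begin{equation}
|V_i-S_i|\leq C(1+S_i^{1-\zeta}),\qquad\zeta=\min(\delta,1-\delta).\label{eq:couple}
\end{equation}

\emph{2) Normalization of the pilots}: Multiplying $\mathbf{P}_b$ on the left by an invertible matrix loses no information. Dropping the index $b$ and writing $q_i=\|\mathbf{p}_i\|^{2\delta}$, one can thus arrange that
\begin{equation}
\sum_{i:\mathbf{p}_i\neq0}q_i\frac{\mathbf{p}_i\mathbf{p}_i^H}{\|\mathbf{p}_i\|^2}=\mathbf{I},\qquad\sum_iq_i=m.\label{eq:lewis}
\end{equation}
This is the Lewis position \cite{Lewis}. To obtain it, maximize $\det\mathbf{Q}$ over the compact set of $\mathbf{Q}\succeq0$ with $\sum_i(\mathbf{p}_i^H\mathbf{Q}\mathbf{p}_i)^\delta\leq m$, and multiply by $\mathbf{Q}^{1/2}$. The Lagrange condition is (\ref{eq:lewis}).

In this position, weak white noise is negligible next to the interference. Precisely, with $\mathbf{M}_z=\sum_i(V_i+z)\mathbf{p}_i\mathbf{p}_i^H$,
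\begin{equation}
\E\log\det(\mathbf{I}+4\sigma^2\mathbf{M}_0^{-1})\leq C\sigma^\delta m.\label{eq:logdet}
\end{equation}
To prove this, bound the left side by
\[
\E(\log\det\mathbf{M}_\sigma-\log\det\mathbf{M}_0)+\E\log\det(\mathbf{I}+4\sigma^2\mathbf{M}_\sigma^{-1}).
\]
Define $s_i$ as in Lemma~\ref{lem:oracle}, for the gains $V_j+z$. By $\E(V^{-1})<\infty$ and (\ref{eq:lev}),
\[
\E\frac{d}{dz}\log\det\mathbf{M}_z=\sum_i\E\frac{s_i}{1+(V_i+z)s_i}\leq C\sum_i\E\min(s_i,1)\leq Cm,
\]
so the first term is at most $C\sigma m$. For the second, (\ref{eq:couple}) gives $\mathbf{M}_\sigma\succeq c\sigma\mathbf{M}$, where $\mathbf{M}=\sum_iS_i\mathbf{p}_i\mathbf{p}_i^H$. Since $\log(1+u)\leq au^\delta$, this term is at most $C\sigma^\delta\E\tr\mathbf{M}^{-\delta}$. Put $s_i'=\mathbf{p}_i^H\mathbf{M}^{-1}\mathbf{p}_i$. By (\ref{eq:lewis}) and Jensen's inequality, $\tr\mathbf{M}^{-\delta}\leq\sum_i(s_i')^\delta$. Mecke's formula, applied to $m=\sum_iS_is_i'$, gives
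\[
m=\sum_i\E\int_0^\infty\frac{vs_i'}{1+vs_i'}\,\delta v^{-1-\delta}dv=K(0)\sum_i\E(s_i')^\delta.
\]
This proves (\ref{eq:logdet}).

Call $i$ \emph{light} if $q_{ib}\leq1/L$ for all $b$, and \emph{heavy} otherwise. There are at most $dL=o(N)$ heavy indices. For an array $(Z_{ib})$, write $\mathcal{P}Z=(\sum_{i\text{ light}}Z_{ib}\mathbf{p}_{ib})_b$. If its rows are independent, then $I(Z;\mathcal{P}Z+\sqrt sG)$ is at most the sum, over light $i$ and all $b$, of the scalar informations $I(Z_{ib};\|\mathbf{p}_{ib}\|Z_{ib}+\sqrt sG)$. Lemma~\ref{lem:scalar} applies to $X_{ib}$ with $r=\delta$ and, by (\ref{eq:couple}), to $h_{ib}-X_{ib}$ with some $r>\delta$. Since $\sum_{i,b}q_{ib}=d$,
\begin{align}
I(h-X;\mathcal{P}(h-X)+\sigma G')&=o(d),\label{eq:small1}\\
I(X;\mathcal{P}X+L^aG)&=O(d/L).\label{eq:small2}
\end{align}
The first bound uses $q_{ib}\leq1/L$. The second uses $\sum_{i\text{ light},b}q_{ib}\log(1/q_{ib})=O(dL)$, which follows from Jensen's inequality.

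\emph{3) The identified RRHs}: Let $\mathcal{R}$ be the set of light $i$ that have exactly one point $v_i\geq t/\Lambda$, with $v_i\leq\Lambda t$. Call this the main point of $i$, and denote its mark by $\tilde h_i\in\C^B$. Then $\E|\mathcal{R}|=O(k)$. Round $v_i$ up to $\bar v_i$ on a geometric grid of ratio $1+1/L$, and put $g_i=\tilde h_i/\sqrt{\bar v_i}$.

Let $\mathcal{L}=\{i:B^{-1}\sum_b|\hat h_{ib}|^2>t/n^2\}$. For $i\in\mathcal{L}$, either $E_i$ or the squared error per block on row $i$ exceeds $t/(4n^2)$. Hence $\E|\mathcal{L}|=O(n^2k)$. Let $T$ be the set $\mathcal{L}\cap\mathcal{R}$, together with the labels $\bar v_i$ of its elements. There are $O(L)$ possible labels, so
\begin{equation}
H(T|Y)=O(n^2k\log L)=o(d),\qquad H(T\,|\,\mathcal{R},(v_i)_{i\in\mathcal{R}})=O(k).\label{eq:HT}
\end{equation}

For a value $A$ of $T$, let $\mathcal{E}_A\supseteq\{T=A\}$ be the event that all indices of $A$ are in $\mathcal{R}$ with the prescribed labels. Given $\mathcal{E}_A$, the points other than the main points of $A$ form a Poisson process independent of $(g_i)_{i\in A}$. The $g_i$ are independent, and each has density at most $(1+1/L)^B$ relative to the standard Gaussian law. Therefore, given $T=A$, the joint law of the other points and $(g_i)_{i\in A}$ has density at most $e^{\Delta_A}$ relative to the product of a Poisson law and a standard Gaussian law, where
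\[
\Delta_A=\log\frac{\PP(\mathcal{E}_A)}{\PP(T=A)}+\frac{|A|B}{L}.
\]
Under this reference law the color classes are independent. Since $\sum_A\PP(\mathcal{E}_A)\leq\E2^{|\mathcal{R}|}\leq e^{\E|\mathcal{R}|}$, Jensen's inequality gives
\begin{equation}
\E\Delta_T=O(k)=O(d/L).\label{eq:Delta}
\end{equation}
Note also that $T$ does not depend on the colors.

To keep track of the estimation error, define for $i\in\mathcal{R}$
\[
W_i=\sqrt{\eta_i}\,g_i+\sqrt{1-\eta_i}\,g_i',\qquad\eta_i=\frac{\eta\bar v_i}{2\Lambda t}\leq\eta,
\]
with fresh standard Gaussians $g_i'$, and put $W=(W_i)_{i\in T}$.

\emph{4) Passing to a noisy stable observation}: Let $\tilde Y=\mathcal{P}X+\sigma G$. For both $\Xi=T$ and $\Xi=(T,W)$,
\begin{equation}
I(\Xi;Y)\leq I(\Xi;\tilde Y)+O(d/n^3)+o(d).\label{eq:pass}
\end{equation}
To see this, put $Y^\circ=Y+\sigma(G+G')$. Then $I(\Xi;Y|Y^\circ)\leq I(G+G';Y^\circ,\Xi)$. Given all unmarked points and $(W_i)_{i\in\mathcal{R}}$, the $h_{ib}$ are independent Gaussians of variance at least $V_i/2$. By (\ref{eq:logdet}) and (\ref{eq:HT}), the last information is thus at most $C\sigma^\delta d+O(k)$.

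Next, $Y^\circ$ is a function of $\tilde Y$, of the marked points $\Theta$ of the heavy indices, and of $\mathcal{P}(h-X)+\sigma G'$. The light variables are independent of $\Theta$, so $I(\Xi;\Theta|\tilde Y)=O(k)$ by (\ref{eq:HT}). The third item adds $o(d)$ by (\ref{eq:small1}). This proves (\ref{eq:pass}). With (\ref{eq:HT}), it gives
\begin{align}
H(T|\tilde Y)&\leq O(d/n^3)+o(d),\label{eq:dec}\\
\hh(W|\tilde Y,T)&\leq\hh(W|Y,T)+O(d/n^3)+o(d).\label{eq:est}
\end{align}

\emph{5) Thinning}: Write $G=n^{-1/2}\sum_{j=1}^nG_j$. Obtain $\tilde Y'$ from $\tilde Y$ by deleting the points of color $n$ and the noise term with $G_n$. Thinning the Poisson process by $\theta$ has the same effect in law as multiplying its points by $\theta^a$. So $\tilde Y'$ has the law of $\theta^{a/2}\mathcal{P}X+\theta^{1/2}\sigma G$, which is that of $\theta^{a/2}\tilde Y$ plus independent noise. Hence
\begin{equation}
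\hh(\tilde Y)-\hh(\tilde Y')\leq ad\log(1/\theta).\label{eq:scale}
\end{equation}

To bound the same difference from below, let $T_n$ be the set of indices in $T$ whose main point has color $n$. The points of color $n$ are independent of $\tilde Y'$. So for any index set $\mathcal{I}$, $\PP(T_n=\mathcal{I}\,|\,\tilde Y')\leq(\Lambda^\delta k/N)^{|\mathcal{I}|}$. It follows that $H(T_n|\tilde Y')\geq L\E|T|/n-O(k)$. Also $H(T_n|T)=O(k)$. With (\ref{eq:dec}), this gives
\begin{align}
\hh(\tilde Y)-\hh(\tilde Y')&=\hh(\tilde Y|T)-\hh(\tilde Y'|T)+H(T|\tilde Y')-H(T|\tilde Y)\nonumber\\
&\geq\hh(\tilde Y|T)-\hh(\tilde Y'|T,T_n)+\frac Ln\E|T|-O(d/n^3)-o(d).\label{eq:chain}
\end{align}

Now condition on $T$. Let $U_j$ be the contribution to $\mathcal{P}X$ of the points of color $j$, other than the main points of $T$. With a fresh standard Gaussian $\hat g$, put
\[
U=\sum_{j\leq n}\Big(U_j+\frac{\sigma G_j}{\sqrt n}\Big),\quad U'=\sum_{j<n}\Big(U_j+\frac{\sigma G_j}{\sqrt n}\Big),\quad Z(w)=\Big(\sum_{i\in T}\sqrt{w_i\bar v_i}\,\hat g_{ib}\mathbf{p}_{ib}\Big)_b.
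\]
Let $F_0=\hh(U+Z(\one))$ and $F(w)=\hh(U'+Z(w))$, both computed for the given value of $T$.

Lemma~\ref{lem:transfer} and (\ref{eq:Delta}) allow $g$ to be replaced by $\hat g$ in any of the entropies below, at an average cost of $O(k\sqrt B)=o(d)$. Given $T$, the colors of its main points are uniform and independent of everything else. Therefore
\[
\hh(\tilde Y|T)=\E F_0+o(d),\qquad\hh(\tilde Y'|T,T_n)=\E F(\chi)+o(d),
\]
where $\chi$ is i.i.d.\ Bernoulli$(\theta)$.

Apply Lemma~\ref{lem:abbn} to the vectors $U_j+Z_j$, where the $Z_j$ are independent copies of $Z(\one/n)$, with $\Delta=\Delta_T$, $s_0=\sigma^2$ and $s_1=L^{2a}$. The mutual information term averages to $o(d)$, by Lemma~\ref{lem:transfer} and (\ref{eq:small2}). The last two terms average to $o(d)$ as well, by (\ref{eq:Delta}) and $\log L=o(\sqrt L)$. Thus
\[
\E F_0-\E F(\theta\one)\geq d\log(1/\theta)-o(d).
\]
Let $\ell_{ib}$ be the numbers that Lemma~\ref{lem:thin} gives for $F$ and $(\eta_i)_{i\in T}$. Insert (\ref{eq:thin1}) and the last two displays into (\ref{eq:chain}), compare with (\ref{eq:scale}), and multiply by $n$. The result is
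\begin{equation}
\E\sum_{i\in T}\Big[L+\sum_b\psi(\ell_{ib})\Big]\leq(a-1)d+O(d/n)+o(d).\label{eq:budget}
\end{equation}

\emph{6) Error on the identified RRHs}: For $i\in\mathcal{R}$, let $\varepsilon_i=B^{-1}\sum_b|\tilde h_{ib}-\hat h_{ib}|^2$. Predict $W_{ib}$ by $\sqrt{\eta_i/\bar v_i}\,\hat h_{ib}$. The maximum entropy bound and $\log u\leq u-1$ give
\[
\hh(W|Y,T)\leq B\,\E\sum_{i\in T}\big[\log(\pi e)-\eta_i(1-\varepsilon_i/\bar v_i)\big].
\]
Let $\hat W$ be $W$ with $\hat g$ in place of $g$. Use (\ref{eq:est}), and apply Lemma~\ref{lem:transfer} to $(W,\tilde Y)$ and to $\tilde Y$. This yields
\[
I(\hat W;U+Z(\one)\,|\,T)\geq B\,\E\sum_{i\in T}\eta_i(1-\varepsilon_i/\bar v_i)-O(d/n^3)-o(d).
\]
Replacing $U$ by $U'$ lowers the left side by at most $I(U-U';U'|T)\leq\E\Delta_T$, and turns it into $\E(F(\one)-F(\one-\boldsymbol\eta))$. Apply (\ref{eq:thin2}) and multiply by $2\Lambda t/(\eta B)$ to get
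\begin{equation}
\E\sum_{i\in T}\varepsilon_i\geq\frac1B\E\sum_{i\in T}\sum_b\bar v_i(1-\ell_{ib})-O(mt/n)-o(mt).\label{eq:err}
\end{equation}

\emph{7) Conclusion}: With $\tilde E_i=\|\tilde h_i\|^2/B$,
\begin{equation}
\E\sum_{i\in T}\varepsilon_i+(a-1)D\geq\tau\,\E\sum_{i\in T}\Big[\frac LB+\log\Big(1+\frac{\tilde E_i}{\tau}\Big)\Big]-O(D/n)-o(D).\label{eq:key}
\end{equation}
Indeed, if $B=o(L)$, then $\tau=o(t)$, the logarithms contribute $o(D)$, and (\ref{eq:budget}) suffices. If $B\asymp L$, then $mt\asymp D$. In this case, multiply (\ref{eq:budget}) by $\tau/B$, combine it with (\ref{eq:err}), and use
\[
\min_\ell\,[v(1-\ell)+\tau\psi(\ell)]=\tau\log(1+v/\tau).
\]
As $B\to\infty$, one has $\E\sum_{i\in\mathcal{R}}|\log(\tilde E_i/\bar v_i)|=o(k)$, so $\bar v_i$ may be replaced by $\tilde E_i$.

For $i\in\mathcal{R}\setminus T$, the definition of $\mathcal{L}$ gives $\varepsilon_i\geq\tilde E_i-2(\tilde E_it)^{1/2}/n$. For $i\in\mathcal{R}$, the points other than the main one have expected sum $O(t^{1-\delta})$. By (\ref{eq:couple}), then, $B^{-1}\E\sum_{i\in\mathcal{R},b}|h_{ib}-\tilde h_{ib}|^2=o(D)$, and so $\MSE_{\text{tot}}\geq\E\sum_{i\in\mathcal{R}}\varepsilon_i-o(D)$. With $\phi(u)=\min\{u,L/B+\log(1+u)\}$, (\ref{eq:key}) now gives
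\[
\MSE_{\text{tot}}+(a-1)D\geq\E\sum_{i\in\mathcal{R}}\tau\phi(\tilde E_i/\tau)-O(D/n)-o(D).
\]
Let $\gamma_B$ be the average of $B$ independent unit exponentials. The expectation on the right is
\[
(1+o(1))N\int_{t/\Lambda}^{\Lambda t}\tau\,\E\phi(v\gamma_B/\tau)\,\delta v^{-1-\delta}dv.
\]
Since $\tau\phi(v/\tau)\leq\min\{v,Ct\log(e+v/t)\}$, extending the integral to $(0,\infty)$ changes it by a fraction of $D$ that vanishes as $\Lambda\to\infty$. By (\ref{eq:rho}), $\phi'(u)$ equals $1$ for $u<\rho$ and $1/(1+u)$ for $u>\rho$. The extended expression is therefore asymptotic to
\[
\kappa_B\tau^{1-\delta}\int_0^\infty\phi'(u)u^{-\delta}du=a\kappa_BK(\rho)\tau^{1-\delta}=aD.
\]
Letting $n\to\infty$ and then $\Lambda\to\infty$ gives $\liminf\MSE_{\text{tot}}/D\geq1$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}

It suffices to treat $B=O(L)$. Otherwise, split the blocks into groups of sizes between $\beta L$ and $3\beta L$, with $\beta$ a large constant, and use the continuity of $K$ at $0$. The notation of (\ref{eq:scales}) and (\ref{eq:tailE}) is kept. Fix a small $\epsilon$; an error of $(1+C\epsilon)D$ will be obtained, with $C$ independent of $\epsilon$. The receiver can add noise, so assume $\sigma_w^2=\epsilon D$.

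The following is a standard large-system computation in the manner of \cite{TH}.

\begin{lem}\label{lem:ridge}
Let $\mathbf{A}$ have $m$ rows and i.i.d.\ $\mathcal{CN}(0,1/m)$ entries, and let $\mathbf{h}$ be fixed. Let $\mathbf{U}=\mathrm{diag}(u_i)$ have support $\mathcal{S}$, and put $\ell_i=u_i/(1+u_i)$ and $\gamma=1-\sum_i\ell_i/m$. Suppose that $0\leq u_i\leq\Omega$, $|\mathcal{S}|\leq\Omega m$ and $\gamma\geq1/\Omega$. Define
\[
\mathbf{r}=(\mathbf{AUA}^H+\gamma\mathbf{I})^{-1}\mathbf{Ah},\qquad\mathbf{z}=\mathbf{A}_{\bar{\mathcal{S}}}\mathbf{h}_{\bar{\mathcal{S}}},\qquad\tau'=\frac{\sum_i|h_i|^2(1-\ell_i)^2}{m-\sum_i\ell_i^2},
\]
where $\bar{\mathcal{S}}$ is the complement of $\mathcal{S}$. For fixed $\Omega$ and $\eta>0$, and large $m$, the following holds with probability at least $1-e^{-cm}$. Both $\|\mathbf{r}\|^2$ and $\|\mathbf{h}-\mathbf{UA}^H\mathbf{r}\|^2$ are within $\eta\|\mathbf{h}\|^2$ of $m\tau'$, and $\mathbf{z}^H\mathbf{r}$ is within $\eta\|\mathbf{h}\|^2$ of $\|\mathbf{h}_{\bar{\mathcal{S}}}\|^2$.
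\end{lem}
\begin{IEEEproof}
Merge the columns outside $\mathcal{S}$ into one Gaussian column with $u=0$. The operator norm of $\mathbf{A}$ is then bounded, except with probability $e^{-cm}$. Where it is bounded, the three quantities are $C\|\mathbf{h}\|^2$-Lipschitz in $\mathbf{A}$. By Gaussian concentration, it suffices to compute their means.

Let $\mathbf{R}=(\mathbf{AUA}^H+\gamma\mathbf{I})^{-1}$ and $\mu_j=\tr\mathbf{R}^j/m$. Removing a column changes these normalized traces by $O(1/m)$. The matrix inversion lemma then gives, up to errors that vanish in mean square uniformly in $i$,
\[
\mathbf{a}_i^H\mathbf{R}\mathbf{a}_i\simeq\frac{\mu_1}{1+u_i\mu_1},\qquad\mathbf{a}_i^H\mathbf{R}^2\mathbf{a}_i\simeq\frac{\mu_2}{(1+u_i\mu_1)^2}.
\]
The trace of $\mathbf{RR}^{-1}$ yields $1\simeq\gamma\mu_1+m^{-1}\sum_iu_i\mu_1/(1+u_i\mu_1)$. The right side equals $1$ at $\mu_1=1$ and has slope at least $\gamma$, so $\mu_1\simeq1$. The trace of $\mathbf{R}^2\mathbf{R}^{-1}$ then yields $\mu_2\simeq(1-\sum_i\ell_i^2/m)^{-1}$.

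Cross terms in $\mathbf{h}$ have mean zero, by the phase symmetry of the columns. This gives the means of $\|\mathbf{r}\|^2$ and $\mathbf{z}^H\mathbf{r}$. In the estimation error, the coefficient of $|h_i|^2$ is
\[
(1-u_i\mathbf{a}_i^H\mathbf{R}\mathbf{a}_i)^2+\sum_{j\neq i}u_j^2|\mathbf{a}_j^H\mathbf{R}\mathbf{a}_i|^2\simeq(1-\ell_i)^2\Big(1+\frac1m\sum_ju_j^2\mathbf{a}_j^H\mathbf{R}^2\mathbf{a}_j\Big)\simeq(1-\ell_i)^2\mu_2,
\]
again by removing column $i$.
\end{IEEEproof}

\emph{1) The preamble}: Let $k_0=\lceil\epsilon k\rceil$. Each block starts with $\lceil2L/B\rceil$ rounds of $k_0$ symbols, which takes $O(\epsilon m)$ symbols. There are $R\geq2L$ rounds in all. In each round, the RRHs are partitioned into $k_0$ bins, and each RRH sends $\sqrt{k_0}$ in the symbol of its bin.

With $p=1/200$, choose the partitions so that, for any collection of at most $pRk_0$ bins, fewer than $k_0$ RRHs have at least half of their bins in the collection. Uniformly random partitions fail to do so with probability at most
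\[
2^{Rk_0}\binom{N}{k_0}(2ep)^{Rk_0/2}\leq\big(2e\sqrt{2ep}\big)^{Rk_0}\to0.
\]
The energy of a bin is the squared modulus of its received symbol, divided by $k_0$. Let $Q$ be the $(\lfloor pRk_0\rfloor+1)$-th largest energy. Let $\mathcal{Q}$ consist of the RRHs with at least half of their bins above $Q$, padded to size $k_0$, and put $\mathcal{J}=[N]\setminus\mathcal{Q}$. Then
\begin{equation}
\E\sum_{i\in\mathcal{J}}(E_i/t)^{1+\delta/4}\leq C_\epsilon k.\label{eq:screen}
\end{equation}

To prove this, condition on the gains. Let $\Sigma$ be the sum of all but the $\lfloor pk_0/2\rfloor$ largest ones, and put $\bar Q=(\Sigma+\sigma_w^2)/k_0$. Among the bins that contain none of the excluded RRHs, at least $pRk_0/2$ have energy at least $Q$. By Minkowski's inequality, any fixed $L^q$ norm of $Q$ is thus at most $C_q\bar Q$. Moreover,
\[
\ind(i\in\mathcal{J})\leq\frac2R\sum_{\text{bins of }i}(Q/\text{energy})^{1-\delta/2},
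\]
and each of these energies is exponential with mean at least $V_i$. An exponential variable has negative moments of every order below one. H\"older's inequality therefore bounds the conditional mean of the $i$-th term of (\ref{eq:screen}) by
\[
C(V_i/t)^{1+\delta/4}\min\{1,(\bar Q/V_i)^{1-\delta/2}\}.
\]
By (\ref{eq:tail}), the $j$-th largest gain has mean $O((N/j)^a)$ for $j>2a$. Leaving out RRH $i$, this gives $\E(\bar Q|V_i)\leq C_\epsilon t$. Finally, $N\E\min\{(V/t)^{1+\delta/4},(V/t)^{3\delta/4}\}=O(k)$, and (\ref{eq:screen}) follows.

\emph{2) The main stage}: The remaining pilot symbols are i.i.d.\ $\mathcal{CN}(0,1)$. In each block, project onto the orthogonal complement of the pilots of $\mathcal{Q}$ and normalize. This leaves $m'=(1-O(\epsilon))m$ observations $\mathbf{A}_b\mathbf{h}_b$, with $\mathbf{A}_b$ as in Lemma~\ref{lem:ridge} and independent of the channels and of $\mathcal{Q}$. From here on, $\mathbf{h}_b$ is restricted to $\mathcal{J}$ and has one extra entry $\sigma_w$. That entry represents the noise and is never selected.

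For constants $C_0,l^*,\Omega$, set
\[
\rho'=(1+\epsilon)\rho,\qquad\tau_l=(1+\epsilon)^{l^*-l}(1+C_0\epsilon)\tau,\qquad t_l=\rho'\tau_l,\qquad-1\leq l\leq l^*.
\]
Start with $\mathcal{S}_{-1}=\emptyset$. At level $l$, put $u_i=\min(\bar v_i/\tau_l,\Omega)$ on $\mathcal{S}_l$ and $u_i=0$ elsewhere, where $\bar v_i$ is the label assigned below. Compute $\mathbf{r}_b$ as in Lemma~\ref{lem:ridge}. If $l=l^*$, output $\mathbf{UA}_b^H\mathbf{r}_b$. Otherwise, for $i\in\mathcal{J}\setminus\mathcal{S}_l$, let $Z_{ib}$ be $\mathbf{a}_{ib}^H\mathbf{r}_b$ plus fresh Gaussian noise of variance $\tau_{l+1}-\|\mathbf{r}_b\|^2/m'$. Form $\mathcal{S}_{l+1}$ by adding, with label $\bar v_i=t_{l+1}$, every $i$ for which
\begin{equation}
B^{-1}\sum_b|Z_{ib}|^2>\tau_{l+1}+t_{l+1}.\label{eq:test}
\end{equation}
If $\gamma\leq0$ or a variance is negative, the output is zero. The \emph{ideal} history is the one with $\mathcal{S}_l=\{i\in\mathcal{J}:E_i>t_l\}$ for all $l\geq0$.

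\emph{3) Typical channels}: Write $|h_{ib}|^2=E_i\beta_{ib}$. The variable $\beta_{ib}$ is independent of $E_i$, has mean one, and satisfies $\PP(\beta_{ib}>s)\leq e^{1-s}$. For $E_i>t_0>t$, use
\[
|h_{ib}|^2\leq2E_i\log(E_i/t)+E_i\big(\beta_{ib}-2\log(E_i/t)\big)_+.
\]
By (\ref{eq:screen}), the first terms, summed over $\mathcal{J}$, have mean at most $C_\epsilon(t/t_0)^{\delta/8}kt$. The second terms, summed over $[N]$, have mean $O(kt^2/t_0)$ and variance $O(kt^2)$. Since $B=o(k)$, Markov's and Chebyshev's inequalities give
\begin{equation}
\max_b\sum_{i\in\mathcal{J}}|h_{ib}|^2\ind(E_i>t_0)\leq\epsilon D,\label{eq:strong}
\end{equation}
except with probability $C_\epsilon(t/t_0)^{\delta/8}+o(1)$. This is arbitrarily small for large $l^*$.

Let $\omega_l(v)=v$ for $v\leq t_l$, and $\omega_l(v)=v\tau_l/(v+\tau_l)$ otherwise. In the ideal history, $\ell_i=u_i/(1+u_i)$ is a function of $E_i$; extend it to all $i\in[N]$. Every label satisfies $\bar v_i\leq E_i$, and also $E_i\leq(1+\epsilon)\bar v_i$ if $E_i\leq t_0$. Hence $\tau_l\ell_i\leq\omega_l(E_i)$ and
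\[
E_i(1-\ell_i)^2\ind(E_i\leq t_0)+\tau_l\ell_i^2\leq(1+\epsilon)^2\omega_l(E_i)+\Omega^{-2}E_i\ind(E_i\leq t_0).
\]
By (\ref{eq:tailE}) and $K(\rho')\leq(1+\epsilon)K(\rho)$,
\[
N\E\omega_l(E_i)\sim\kappa_BK(\rho')\tau_l^{1-\delta}\leq(1+\epsilon)(1+C_0\epsilon)^{-\delta}m\tau_l.
\]
The sums over $i$ of $|h_{ib}|^2(1-\ell_i)^2\ind(E_i\leq t_0)$, of $\tau_l\ell_i^2$ and of $\tau_l\ell_i$ have independent terms and variance $O(kt^2)$. They are thus within $o(D)$ of their means, for all $b$ at once, with probability $1-o(1)$.

Choose $C_0$ large, independently of $\epsilon$, and then $\Omega$ large in terms of $\epsilon$ and $l^*$. Together with (\ref{eq:strong}), this gives for all $l$ and $b$, with a margin of order $\epsilon$,
\begin{equation}
\sum_{i\in\mathcal{J}}\big[|h_{ib}|^2(1-\ell_i)^2+\tau_l\ell_i^2\big]+\sigma_w^2\leq\frac{m'\tau_l}{(1+\epsilon)^2},\qquad\sum_{i\in\mathcal{J}}\ell_i\leq\frac{m'}{1+\epsilon}.\label{eq:SE}
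\end{equation}
The same variance argument shows that, with probability $1-o(1)$, the sums of $|h_{ib}|^2$ and of $|h_{ib}|^4$ over $\{i:E_i\leq t_0\}$ are $O(kt)$ and $O(kt^2)$ for all $b$. By the Cauchy--Schwarz inequality, (\ref{eq:SE}) therefore holds for every history that differs from the ideal one in $o(k)$ indices. For each such history, Lemma~\ref{lem:ridge} applies in all blocks, with
\begin{equation}
\|\mathbf{h}_b\|^2=O(D),\qquad\tau'\leq\tau_l/(1+\epsilon)^2.\label{eq:contract}
\end{equation}
Lastly, for each fixed small $\eta$, with probability $1-o(1)$ there are $O(\eta^{-\delta}k)$ indices with $E_i>\eta t$, and $O(\eta k)$ indices with $|E_i-t_l|\leq\eta t$ for some $l$. In the next step, condition on channels and a set $\mathcal{Q}$ with all these properties.

\emph{4) The receiver follows the ideal history}: The claim, proved by induction on $l$, is the following. With probability $1-o(1)$, the history up to level $l$ lies in a deterministic family of $e^{o(k)}$ histories, each differing from the ideal one in $o(k)$ indices.

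Fix a member of the family at level $l$, and a small $\eta$. The vector $\mathbf{r}_b$ depends only on the columns in $\mathcal{S}_l$ and on $\mathbf{z}_b$. Condition on these, as in \cite{BM}, and let $\mathbf{x}$ be the part of $\mathbf{h}_b$ outside $\mathcal{S}_l$. The vector of the remaining correlations $\mathbf{a}_{ib}^H\mathbf{r}_b$ can be written as
\[
\mathbf{x}\,\frac{\mathbf{z}_b^H\mathbf{r}_b}{\|\mathbf{x}\|^2}+\frac{\|\mathbf{r}_b\|}{\sqrt{m'}}\Big(\mathbf{I}-\frac{\mathbf{xx}^H}{\|\mathbf{x}\|^2}\Big)G_b,
\]
with independent standard Gaussians $G_b$. Here $\|\mathbf{x}\|^2\geq\sigma_w^2=\epsilon D$. By Lemma~\ref{lem:ridge}, (\ref{eq:contract}) and the Gaussian tail of $\mathbf{x}^HG_b/\|\mathbf{x}\|$, outside an event of probability $e^{-ck}$,
\[
Z_{ib}=\varrho_bh_{ib}+\sqrt{\tau_{l+1}}\,\nu_{ib},\qquad\max_b|\varrho_b-1|\leq\eta^2,
\]
where the $\nu_{ib}$ are i.i.d.\ $\mathcal{CN}(0,1)$. There are two kinds of indices.

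First, let $E_i\leq\eta t$. For small $\eta$, passing the test (\ref{eq:test}) requires $B^{-1}\sum_b|\nu_{ib}|^2>1+(1+\epsilon/2)\rho$. By Chernoff's bound, (\ref{eq:rho}) and convexity, this has probability at most $e^{-(1+\epsilon/2)L}$, independently over $i$. The probability that it happens for at least $j=\lceil\eta k/L\rceil$ indices is at most
\[
(em\,e^{-\epsilon L/2}/j)^j\leq e^{-\eta\epsilon k/3}.
\]
There are at most $e^{2\eta k}$ subsets of $[N]$ with fewer than $j$ elements.

Second, let $E_i>\eta t$. Since $Bt/\tau_{l+1}\asymp L$ and $\tau_{l+1}=O(t)$, with probability $1-o(1)$
\[
\Big|B^{-1}\sum_b|h_{ib}+\sqrt{\tau_{l+1}}\nu_{ib}|^2-E_i-\tau_{l+1}\Big|\leq\eta^2(E_i+t).
\]
In that case the test gives the ideal decision, unless $|E_i-t_{l+1}|\leq\eta t$. These events are independent over $i$. So, except with probability $e^{-ck}$, there are $O(\eta k)$ wrong decisions among these $O(\eta^{-\delta}k)$ indices. They can be placed in $e^{O(\eta\log(1/\eta)k)}$ ways.

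A union bound over the $e^{o(k)}$ members of the family, with $\eta\to0$ sufficiently slowly, completes the induction. At level $l^*$, Lemma~\ref{lem:ridge} and one more union bound show that the squared error on $\mathcal{J}$ is at most $m'\tau_{l^*}\leq(1+C_0\epsilon)D$ in every block, with probability $1-o(1)$.

\emph{5) The mean error}: Project the estimate on $\mathcal{J}$ onto the ball of arrays with energy per block at most $\Lambda D$ on average. Put $\mathcal{N}=\sum_{i\in\mathcal{J}}E_i$, and let $p_{\text{f}}$ be the total failure probability of steps 3 and 4. The mean error per block on $\mathcal{J}$ is at most
\[
(1+C_0\epsilon)D+4\Lambda Dp_{\text{f}}+4\E\big(\mathcal{N}\ind(\mathcal{N}>\Lambda D)\big).
\]
The variable $\mathcal{N}/D$ is uniformly integrable. Indeed, for fixed $M$, its terms with $E_i\leq Mt$ have a sum with bounded second moment, and by (\ref{eq:screen}) the others contribute at most $C_\epsilon M^{-\delta/4}$ in mean. Choose $\Lambda$, and then $l^*$, so that each of the last two terms is at most $\epsilon D$.

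Finally, subtract the estimated contribution of $\mathcal{J}$ from the unprojected Gaussian-pilot observations, and estimate the channels of $\mathcal{Q}$ by LS. The components of the other pilots and of the noise in the span of the pilots of $\mathcal{Q}$ have not been used, and they are independent of the errors on $\mathcal{J}$. A standard Gaussian $(m'+k_0)\times k_0$ matrix $\mathbf{P}$ has $\E\tr(\mathbf{P}^H\mathbf{P})^{-1}=k_0/m'=O(\epsilon)$. The mean error on $\mathcal{Q}$ is this factor times the sum of $\sigma_w^2$ and the mean error on $\mathcal{J}$, so it is $O(\epsilon D)$.

Altogether, $\MSE_{\text{tot}}\leq(1+C\epsilon)D$. All pilots have unit average power, and the receiver solves a bounded number of linear systems per block.\hfill$\blacksquare$

\end{document}
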